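\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Ech}{E_{\rm ch}}

\title{Fourier Residual Networks of Bounded Depth Achieve\\ Exponential Accuracy for Discontinuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known Fourier residual networks for discontinuous functions resolve a jump by a fixed-point iteration, so their depth grows with the accuracy. We ask whether it has to, and show that it does not. With width $W$, two layers give spectral convergence for piecewise-smooth functions, using frequencies that are independent of the positions of the jumps. Ten layers give error $O(e^{-cW})$ for piecewise-analytic functions. The exponential rate relies on the branch that feeds the input to every layer. Without that branch, we prove for arbitrary frequencies and amplitudes that depth of order $\log\log W$ is necessary and sufficient to approximate the sign function to accuracy $e^{-cW}$ outside an interval of that length. Beyond this threshold, the best accuracy of such networks at depth $L$ is $\exp(-\Theta(WL))$.
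\end{abstract}

\section{Introduction}

A jump limits a truncated Fourier series with $W$ terms to an $L^2$ error of order $W^{-1/2}$. Davis, Motamed and Runborg \cite{DMR} showed that composition removes this limit. For a piecewise-$C^m$ function with one jump, they construct a Fourier residual network whose error is $O(2^{-L/2}+W^{-m+1/2})$, where $L$ measures the depth and $W$ the width. The two terms come from two mechanisms. The jump is sharpened by iterating
\begin{equation}\label{eq:phi}
\phi(y)=y+\frac1\pi\sin(\pi y),
\end{equation}
which gains one binary scale per layer, and the smooth remainder is handled by one wide layer. Accuracy $\varepsilon$ therefore costs depth of order $\log(1/\varepsilon)$. In this work we ask whether that division is forced: \emph{can width resolve a jump as efficiently as depth, and how many layers does this take?}

Earlier constructions use either growing depth or a nonsmooth activation. Composite polynomials converge exponentially to $|x|$ as the number of compositions grows \cite{Yeon}, but a fixed number of compositions only multiplies the degrees, and the rate stays algebraic. The fast rates for periodic activations in \cite{YZ,ZZZZ} use a ReLU or a truncated sine to localize in space. A sine neuron has no such ability, since raising its frequency creates steep transitions everywhere. For Fourier residual networks of fixed depth and a discontinuous target, we know of no earlier rate that is better than algebraic.

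The answer turns out to depend on a particular feature of the architecture of \cite{Kam23,DGM,DMR}. Only one scalar passes from layer to layer, but each layer also has an \emph{input branch}, which adds a trigonometric sum of the original variable. The sign network in \cite{DMR} does not use these branches, and we call networks without them \emph{chains}. Let $\varepsilon$ be the best accuracy with which the sign function can be approximated uniformly outside $(-\varepsilon,\varepsilon)$. Theorems~\ref{thm:chain}--\ref{thm:lower} give the following bounds on $\log(1/\varepsilon)$, up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Network of width $W$ & at least & at most\\ \hline
chain, depth $2$ & $W^{1/3}$ & $W^{2/3}\log^2W$\\
chain, fixed depth $L\ge2$ & $W^{1-(2/3)^{L-1}}$ & $W^{1-(1/3)^{L-1}}\log^2W$\\
chain, depth $L\ge C\log\log W$ & $WL$ & $WL$\\
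with input branches, depth $9$ & $W$ & not determined\\ \hline
\end{tabular}
\end{center}
Thus nine layers give exponential convergence, while no chain of bounded depth does. The bounds in the last column place no restriction on frequencies or amplitudes. Theorems~\ref{thm:two} and~\ref{thm:ten} extend the constructions to functions with any finite number of jumps. In Theorem~\ref{thm:two} the frequencies do not depend on where the jumps are, which confirms a possibility raised in \cite[Remark~3]{DMR}.

Several ingredients are borrowed. Random sampling of frequencies underlies the Fourier networks of \cite{Kam20}, and its uniform version for the sawtooth series is the idea behind Bourgain's small sums of sines \cite{Bourgain}. Our nine-layer network computes an intermediate quantity and later removes it, in the spirit of the register programs of Ben-Or and Cleve \cite{BC}. The lower bound starts from the low rank of the kernel $g(x-y)$ of a short trigonometric sum. This fact is used for one-layer sine networks in \cite{Yar}, and it relates our problem to approximate rank \cite{ALSV}. The difficulty here is that an inner layer need not approximate anything. It only has to keep two intervals apart.

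Section~\ref{sec:net} fixes notation and collects two tools. Section~\ref{sec:step} constructs networks for step functions, and Section~\ref{sec:lower} proves the lower bounds. General targets are treated in Section~\ref{sec:gen}, and Section~\ref{sec:conc} lists what remains open.

\section{Fourier Residual Networks and Sparse Sums}\label{sec:net}

Let $\T_W$ be the set of sums of at most $W$ terms $a\sin(\omega x)+b\cos(\omega x)$, with real amplitudes $a,b$ and real frequencies $\omega$. As in \cite{DMR}, a Fourier residual network of width $W$ and depth $L$ is a function $f_L$ given by
\[
f_1=g_1,\qquad f_\ell(x)=f_{\ell-1}(x)+g_\ell(x)+h_\ell(f_{\ell-1}(x)),\quad 2\le\ell\le L,\qquad g_\ell,h_\ell\in\T_W .
\]
It is a \emph{chain} if $g_\ell=0$ for all $\ell\ge2$.

\begin{definition}\label{def:res}
A function $F$ \emph{resolves the sign to accuracy} $\varepsilon\in(0,1]$ if $|F|\le1$ on $[-1,1]$ and $|F(x)-\sgn x|\le\varepsilon$ for $\varepsilon\le|x|\le1$. We write $E(W,L)$ for the infimum of such $\varepsilon$ over networks of width $W$ and depth $L$, and $\Ech(W,L)$ for the infimum over chains.
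\end{definition}

Such an $F$ has no overshoot, and $\|F-\sgn\|_{L^p(-1,1)}\le6\varepsilon^{1/p}$ for $1\le p<\infty$.

\paragraph{Notation.} The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. A trigonometric polynomial always has period $2\pi$. If it has degree $d$ and is bounded by $B$, then its amplitudes are at most $2B$ and, by Bernstein's inequality, its derivative is at most $dB$.

\medskip
The first tool replaces $\Omega$ Fourier modes by about $\log^3\Omega$ modes, at the price of a fixed amount of noise. The argument is standard; cf.\ \cite{Bourgain}.

\begin{lemma}\label{lem:sample}
Let $\Omega\ge2$ be an integer and $0<\eta\le1$. There is $Z(x)=\sum_{k=1}^\Omega c_ke^{ikx}$, with $0\le c_k\le2$ and at most $C_\eta\log^3\Omega$ nonzero coefficients, such that $|\Im Z|\le3$ on $\R$ and
\begin{equation}\label{eq:Z}
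\Big|Z(x)+\log\big(2\sin\tfrac x2\big)-i\,\frac{\pi-x}2\Big|\le\eta+\frac1{\Omega\sin(x/2)},\qquad 0<x<2\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_0(x)=\sum_{k\le\Omega}e^{ikx}/k$ and $\lambda=Z_0(0)$. Draw $k_1,\dots,k_M\in\{1,\dots,\Omega\}$ independently with probabilities $1/(\lambda k)$, and put $Z=\frac\lambda M\sum_je^{ik_jx}$. For fixed $x$, Hoeffding's inequality bounds the probability of $|Z(x)-Z_0(x)|>\eta/2$ by $4\exp(-M\eta^2/(32\lambda^2))$. The difference $Z-Z_0$ is $2\lambda\Omega$-Lipschitz. A union bound over $C\lambda\Omega/\eta$ equally spaced points therefore gives a realization with $M\le C_\eta\log^3\Omega$ and $|Z-Z_0|\le\eta$ everywhere. In particular $c_k\le1/k+\eta$.

The classical bound $|\Im Z_0|\le2$ gives $|\Im Z|\le3$. Finally, $\sum_{k\ge1}e^{ikx}/k=-\log(2\sin\frac x2)+i\frac{\pi-x}2$, and summation by parts bounds the tail $k>\Omega$ by $1/(\Omega\sin\frac x2)$.
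\end{proof}

The second tool removes noise. For a $2\pi$-periodic function $\chi$ with $|\chi|\le1$, let $\chi_d$ be its convolution with the probability density on $[-\pi,\pi]$ proportional to $\cos^{2d}(t/2)$. This is a trigonometric polynomial of degree at most $d$. The density is at most $C\sqrt d\,e^{-dt^2/4}$, so
\begin{equation}\label{eq:cut}
|\chi_d(y)-\chi(y)|\le Ce^{-d\theta^2/4}\qquad\text{if $\chi$ is constant on }(y-\theta,y+\theta).
\end{equation}

\section{Approximating Step Functions at Bounded Depth}\label{sec:step}

Free frequencies do not help a single layer, as a short singular value argument shows.

\begin{proposition}\label{prop:one}
Every $g\in\T_W$ satisfies $\|g-\sgn\|_{L^2(-1,1)}\ge\frac2\pi(2W+1)^{-1/2}$.
\end{proposition}

\begin{proof}
On $[0,1]^2$ the kernel $g(x-y)$ has rank at most $2W$. The kernel $\sgn(x-y)$ has eigenfunctions $e^{i(2k-1)\pi x}$ and singular values $2/(\pi|2k-1|)$, $k\in\mathbb Z$. By Schmidt's theorem on low-rank approximation, the squared $L^2$ distance between the kernels is at least $\frac8{\pi^2}\sum_{k>W}(2k-1)^{-2}\ge\frac4{\pi^2(2W+1)}$. It is also at most $\|g-\sgn\|_{L^2(-1,1)}^2$.
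\end{proof}

A second layer already gives spectral convergence, and each further layer improves the exponent.

\begin{theorem}\label{thm:chain}
For all $W\ge1$ and $L\ge2$,
\begin{equation}\label{eq:chain1}
\Ech(W,L)\le C\exp\big(-cW^{1-(2/3)^{L-1}}\big).
\end{equation}
If $L\ge C\log\log(W+2)$, then
\begin{equation}\label{eq:chain2}
\Ech(W,L)\le Ce^{-cWL}.
\end{equation}
Both bounds are attained with amplitudes at most $2$.
\end{theorem}

With input branches, the exponent reaches $1$ after finitely many layers. We state this for several jumps, since that case is needed later. Given $-1<x_1<\dots<x_J<1$, put
\[
\xi(x)=\prod_{j=1}^J\sin\frac{x-x_j}2,\qquad \rho(x)=\min_j|x-x_j| .
\]
On $[-1,1]$, the function $\sgn\xi$ alternates between $-1$ and $1$ at the points $x_j$.

\begin{theorem}\label{thm:nine}
There are $c,C>0$, depending only on $x_1,\dots,x_J$, with the following property. For every $W$ there is a network $F$ of width $W$ and depth $9$, with amplitudes at most $2$ and $g_9=0$, such that on $[-1,1]$
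\[
|F|\le1,\qquad\text{and}\qquad |F(x)-\sgn\xi(x)|\le Ce^{-cW}\ \text{ whenever }\rho(x)\ge Ce^{-cW}.
\]
In particular, $E(W,9)\le Ce^{-cW}$.
\end{theorem}

\subsection{Layers that expand many scales at once}

We replace \eqref{eq:phi} by a layer that acts like a root. It is not monotone and it is far from accurate, but it preserves signs and sends a gap of size $2^{-rm}$ around the origin to one of size $2^{-O(r)}$.

\begin{lemma}\label{lem:G}
For all integers $r,m\ge1$ there is an odd $G\in\T_{C_0rm^3}$ with $|G|\le2$ on $\R$ and
\[
G(y)\ge2^{-5r}\min\{1,2^{rm}y\},\qquad0\le y\le1 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sample} with $\Omega=2^{m+2}$ and $\eta=1/10$, and let $S=\Im Z$. On $[\pi/\Omega,1]$ we have $\sin(y/2)\ge0.47y$, so \eqref{eq:Z} gives $S\ge1.07-0.1-0.68\ge1/4$. On $[0,\pi/\Omega]$ the function $S$ is concave, because $c_k\ge0$, and $S(0)=0$. Hence $S(y)\ge\frac14\min\{1,2^my\}$ on $[0,1]$. Define the Weierstrass-type sum
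\[
G(y)=\frac13\sum_{i=0}^{r-1}32^{-i}S(2^{im}y).
\]
Then $|G|\le32/31$. Suppose that $2^{-(i+1)m}\le y\le2^{-im}$ with $0\le i<r$. The terms before the $i$th are nonnegative, the $i$th is at least $32^{-i}/12$, and the later ones sum to at least $-32^{-i}/31$. So $G(y)\ge32^{-i-1}\ge32^{-r}$. If $0\le y\le2^{-rm}$, all terms are nonnegative and the last is at least $32^{-r}2^{rm}y$.
\end{proof}

We call $\Phi(y)=(y+G(y))/3$ an \emph{expanding map} with parameters $(r,m)$. It is odd, it maps $[-Y,Y]$ into itself for each $Y\ge1$, and
\begin{equation}\label{eq:Phi}
\Phi(y)\ge2^{-7r}\min\{1,2^{rm}y\},\qquad 0\le y\le1 .
\end{equation}
One layer realizes it up to scale: if $f_{\ell-1}=\beta y$, then $g_\ell=0$ and $h_\ell(t)=\beta G(t/\beta)$ give $f_\ell=3\beta\,\Phi(y)$. The amplitudes are small when $\beta$ is small. In the first layer, which has no residual term, we use $G/3$ in place of $\Phi$. It has the same three properties.

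\begin{lemma}\label{lem:Psi}
Suppose that $w=W/(15^3C_0)\ge1$, and let $n_j=7w^{1-(2/3)^j}$. For every $j\ge0$ there is a composition $\Psi_j$ of $j$ expanding maps, each with $G\in\T_W$, that sends $[2^{-n_j},1]$ into $[2^{-7},1]$.
\end{lemma}

\begin{proof}
Let $\Psi_0$ be the identity. Given $\Psi_j$, put $a=n_j/7\in[1,w]$, $r=\lfloor a\rfloor$ and $m=\lceil14(w/a)^{1/3}\rceil$. Then
\[
C_0rm^3\le15^3C_0w=W,\qquad rm\ge7a^{2/3}w^{1/3}=n_{j+1},\qquad 7r\le n_j .
\]
By \eqref{eq:Phi}, the corresponding $\Phi$ sends $[2^{-n_{j+1}},1]$ into $[2^{-n_j},1]$. Take $\Psi_{j+1}=\Psi_j\circ\Phi$.
\end{proof}

A \emph{rounding layer} finishes the construction. Let $H=\chi_W$ for $\chi=\sgn\circ\sin$. This function is odd, so $H\in\T_W$. Suppose that $f_{\ell-1}=\beta y$, where $|y|\le Y$ on $[-1,1]$ and $\beta Y\le e^{-W}$. Take $g_\ell=0$ and $h_\ell(t)=(1-\beta Y)H(t/\beta)$. Then \eqref{eq:cut} gives
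\begin{equation}\label{eq:round}
|f_\ell|\le1\ \text{ on }[-1,1],\qquad |f_\ell-\sgn y|\le Ce^{-cW}\ \text{ wherever }2^{-7}\le|y|\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
For bounded $W$, \eqref{eq:chain1} holds with the zero network. Otherwise, use $L-1$ layers to compute a small multiple of $\Psi_{L-1}$, and then round. The accuracy is at most $\max\{2^{-n_{L-1}},Ce^{-cW}\}$, which proves \eqref{eq:chain1}.

For \eqref{eq:chain2} we use \cite[Lemmas~1 and~3]{DMR}: the map $\phi$ is odd, preserves $[0,1]$, and satisfies $1-\phi(y)\le(1-y)^2$ there. Starting from $f_1=\sin(\pi x/2)$, iteration gives $1-f_L(x)\le(1-x)^{2^{L-1}}$ on $[0,1]$. Thus $\Ech(1,L)\le2^{1-L/2}$, which settles the case of bounded $W$.

For large $W$, let $j=\lceil\log_{3/2}\log_2W\rceil$, so that $n_j\ge7w/2$. Let $\Phi$ have parameters $r=\lfloor w/2\rfloor$ and $m=8$. Then $G\in\T_W$ and $\Phi(y)\ge\min\{2^{-7r},2^ry\}$ on $[0,1]$. With $K=\lfloor L/4\rfloor$, the $K$-fold iterate of $\Phi$ sends $[2^{-Kr},1]$ into $[2^{-n_j},1]$. Follow it by $\Psi_j$, a rounding layer, and $K$ copies of $\phi$. The depth is $2K+j+1\le L$, and the accuracy is at most $\max\{2^{-Kr},e^{-cW2^K}\}$.
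\end{proof}

\subsection{Exponential convergence with input branches}

In Lemma~\ref{lem:G}, dividing the number of scales by about $m$ costs $m^2$ neurons per scale. An \emph{even} root is much cheaper, because it can be built from nonnegative terms. It loses the sign of $\xi$ but tells us the rough size of $|\xi|$, and we can then divide $\xi$ by that size. The input branches make this division possible even though the state is a single number.

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
Constants may depend on $x_1,\dots,x_J$, and we may assume that $W$ is large. Let $n$ be a large integer, $m=\lceil n^{2/3}\rceil$, and $X=\{x\in[-1,1]:\rho(x)\ge2^{-n}\}$. All sums in Steps 1--4 will have at most $Cn$ terms, so we can take $n=\lfloor cW\rfloor$. Note that $c\rho\le|\xi|\le\min\{1,\rho\}$ on $[-1,1]$.

\smallskip\noindent\textbf{Step 1.} \emph{An even root.} Let $u(t)=\sum_{k=0}^n2^{-k/m}\sin^2(2^kt)$. Suppose that $2^{-i-1}\le|t|\le2^{-i}$ with $0\le i\le n$. The term $k=i$ is at least $2^{-i/m}/5$. The terms $k\le i$ sum to at most $2\cdot2^{-i/m}$, and the others to at most $2m\,2^{-i/m}$. Hence
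\[
\tfrac15|t|^{1/m}\le u(t)\le8m|t|^{1/m},\qquad 2^{-n-1}\le|t|\le1 .
\]
Define
\[
U(x)=\frac1{8mJ}\sum_{j=1}^Ju\Big(\frac{x-x_j}2\Big)\prod_{i\ne j}\sin^2\frac{x-x_i}2 .
\]
This is a trigonometric polynomial in $\T_{Cn}$, bounded by $1$. Let $x\in X$, and let $x_j$ be the nearest jump. The product in the $j$th summand lies in $[c,1]$, and every other product is at most $(\rho/2)^2\le(\rho/2)^{1/m}$. Therefore
\begin{equation}\label{eq:U}
\frac cm(\rho/2)^{1/m}\le U\le(\rho/2)^{1/m}\qquad\text{on }X .
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{A rough logarithm.} By \eqref{eq:U}, $U(X)\subset[1/\Omega,1]$ for an integer $\Omega$ with $\log\Omega\le Cn^{1/3}$. Apply Lemma~\ref{lem:sample} with $\eta=1$, and let $V=m\,\Re Z\in\T_{Cn}$. Then $|V(y)+m\log y|\le Cm$ on $[1/\Omega,1]$. So $s=V\circ U$ satisfies
\begin{equation}\label{eq:s}
\big|s+\log|\xi|\big|\le Cm\log m\qquad\text{on }X .
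\end{equation}
In particular, $|s|+1\le B$ on $X$ for some $B\le Cn$.

\smallskip\noindent\textbf{Step 3.} \emph{An exponential.} Let $Q$ be the Taylor polynomial of $e^t$ of degree $d=\lceil e^2B\rceil$. For $|t|\le B$ we have $|e^{-t}Q'(t)-1|\le e^{2B}B^d/d!\le e^{2B-d}<1/4$. For sufficiently small $\tau>0$, the function $\Lambda(t)=Q(\sin(\tau t)/\tau)\in\T_{d+1}$ therefore satisfies $e^t/2\le\Lambda'(t)\le2e^t$ on $[-B,B]$. Put
\[
\Delta(x)=\Lambda\big(s(x)+\xi(x)\big)-\Lambda\big(s(x)\big).
\]
By the mean value theorem, $\Delta/(\xi e^s)\in[1/(2e),2e]$ on $X$. With \eqref{eq:s}, this gives
\begin{equation}\label{eq:Delta}
e^{-R}\le\Delta\sgn\xi\le e^R\quad\text{on }X,\qquad R=Cn^{2/3}\log n .
\end{equation}

\smallskip\noindent\textbf{Step 4.} \emph{Computing $\Delta$ in five layers.} Keep $U,V,\Lambda$ fixed and let $\kappa>0$ be small. In each of the last four lines below, the first expression has the form $f_{\ell-1}+g_\ell+h_\ell(f_{\ell-1})$:
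\begin{align*}
f_1&=U,\\
f_2&=f_1+(\kappa^2\xi-U)+\kappa^2V(f_1)&&=\kappa^2(s+\xi),\\
f_3&=f_2-\kappa^2\xi+\kappa^3\Lambda(f_2/\kappa^2)&&=\kappa^2s+\kappa^3\Lambda(s+\xi),\\
f_4&=f_3+U-\kappa^3\Lambda(f_3/\kappa^2)&&=U+\kappa^2s+\kappa^3\Delta+O(\kappa^4),\\
f_5&=f_4-U-\kappa^2V(f_4)&&=\kappa^3\Delta+O(\kappa^4).
\end{align*}
Here we used $\Lambda(f_3/\kappa^2)=\Lambda(s)+O(\kappa)$ and $V(f_4)=s+O(\kappa^2)$. Since $\Lambda$ and $V$ are bounded and Lipschitz on $\R$, the implied constants are independent of $x$ and $\kappa$. They do depend on $n$.

\smallskip\noindent\textbf{Step 5.} \emph{The remaining scales.} Write $f_5=\beta y$ with $\beta=2e^R\kappa^3$. For small $\kappa$, \eqref{eq:Delta} gives $e^{-2R}/4\le y\sgn\xi\le1$ on $X$. Also $|y|\le Y$ on $[-1,1]$, for some $Y\ge1$ independent of $\kappa$. In Lemma~\ref{lem:Psi} we have $n_3=7w^{19/27}$, and $19/27>2/3$. Thus $2^{-n_3}\le e^{-2R}/4$ when $W$ is large. Layers 6--8 compute $f_8=27\beta\,\Psi_3(y)$, and $\Psi_3(y)\sgn\xi\in[2^{-7},1]$ on $X$. Layer 9 is a rounding layer. Choose $\kappa$ so small that $27\beta Y\le e^{-W}$ and that every amplitude carrying a factor $\kappa$ is at most $2$. The other amplitudes come from $U$ and $H$, and are at most $2$. The theorem now follows from \eqref{eq:round}.
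\end{proof}

\begin{remark}\label{rem:freq}
The amplitudes in these networks are bounded, but the frequencies are very large. Some growth of this kind is unavoidable. At fixed depth, bounded amplitudes and frequencies polynomial in $W$ give a Lipschitz constant polynomial in $W$, and hence at best an algebraic rate at a jump. Step 4 also relies on cancellation, and we make no claim about its stability in floating-point arithmetic.
\end{remark}

\section{Lower Bounds for Networks without Input Branches}\label{sec:lower}

The next theorem shows that the input branches in Theorem~\ref{thm:nine} cannot be dispensed with, and that \eqref{eq:chain2} is sharp.

\begin{theorem}\label{thm:lower}
For all $W,L\ge1$,
\[
\log\frac1{\Ech(W,L)}\le C\min\Big\{WL,\ L^2\,W^{1-(1/3)^{L-1}}\log^2(2W)\Big\}.
\]
\end{theorem}

\begin{corollary}[The depth threshold for chains]
If a sequence of depths $L(W)$ satisfies $\Ech(W,L(W))\le Ce^{-cW}$ for some $c,C>0$, then $L(W)\ge(1-o(1))\log_3\log W$. Conversely, the depths $\lceil\log_{3/2}\log W\rceil+1$ achieve such a bound. For $L\ge C\log\log(W+2)$,
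\[
e^{-CWL}\le\Ech(W,L)\le Ce^{-cWL}.
\]
\end{corollary}

\begin{proof}
Under the first hypothesis, Theorem~\ref{thm:lower} gives $W^{3^{1-L}}\le CL^2\log^2W$ for large $W$. So either $L\ge\log W$ or $3^L\ge c\log W/\log\log W$. The other claims follow directly from Theorems~\ref{thm:chain} and~\ref{thm:lower}.
\end{proof}

Throughout this section $D=2W+2$, and $\mathcal E$ is the set of functions $a+by+h(y)$ with $h\in\T_W$. Every layer of a chain belongs to $\mathcal E$. The set is closed under affine changes of the argument and of the value, and under taking odd parts.

\subsection{Three inequalities}

The first inequality is a variant of one due to K\'os \cite{Kos}, and we follow his method. It uses Hal\'asz's lemma: for each $k\ge1$ there is a polynomial $q$ of degree at most $k$ with $q(0)=1$, $q(1)=0$ and $|q|\le e^{2/k}$ on the unit circle. See \cite[Section~1]{Erd} for this statement and its sharp form.

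\begin{lemma}\label{lem:nik}
With $C_1=6e^2$, every $u\in\mathcal E$ satisfies
\[
|u(x)|\le\frac{C_1D^2}t\int_{x+t/(2D^2)}^{x+t}|u|,\qquad x\in\R,\ t>0 .
\]
In particular, if $v\in\mathcal E$ is odd, then
\begin{equation}\label{eq:nik}
\sup_{|x|\le t/2}|v(x)|\le\frac{2C_1D^2}t\int_0^t|v| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_D$ be the list $0,0,\pm\omega_1,\dots,\pm\omega_W$, where the $\omega_k$ are the frequencies of $u$. Take $q$ of degree at most $D$ from Hal\'asz's lemma. For $\tau>0$, write $\prod_kq(e^{-i\lambda_k\tau}z)=\sum_{j=0}^{D^2}Q_jz^j$. Then $Q_0=1$ and $|Q_j|\le e^2$. The product vanishes at each $e^{\pm i\omega_k\tau}$ and to second order at $1$, so $\sum_jQ_ju(x+j\tau)=0$. Averaging over $\tau\in[\tau_0/2,\tau_0]$ with $\tau_0=t/D^2$ gives
\[
|u(x)|\le\frac{2e^2}{\tau_0}\sum_{j=1}^{D^2}\frac1j\int_{j\tau_0/2}^{j\tau_0}|u(x+y)|\,dy .
\]
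For each $y$, the sum of $1/j$ over the intervals containing $y$ is at most $3$.
\end{proof}

The second inequality says that a kernel of low rank cannot concentrate on its diagonal.

\begin{lemma}\label{lem:rank}
Let $\mathcal X$ be a finite disjoint union of compact intervals, each carrying its uniform probability measure. If $M$ is a continuous kernel on $\mathcal X\times\mathcal X$ of rank at most $D$, then
\[
\Big(\int_{\mathcal X}|M(z,z)|^{1/2}\,dz\Big)^2\le D\iint_{\mathcal X\times\mathcal X}|M| .
\]
\end{lemma}

\begin{proof}
Give the span of the sections $M(\cdot,z)$ the $L^1$ norm. By Auerbach's lemma it has a basis of unit vectors $e_k$ whose coordinate functionals have norm one. Thus $b=\sum_k|e_k|$ satisfies $\int b\le D$ and $|M(z,z)|\le b(z)\|M(\cdot,z)\|_1$. Take square roots and apply the Cauchy--Schwarz inequality.
\end{proof}

The third is a Littlewood--Paley estimate in $L^1$, which we obtain from entropy. Let $K_t=\frac1{2t}\mathbf 1_{[-t,t]}$ and
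\[
\psi_t=t\,(K_t*K_t)'=-\frac1{4t}\sgn(\cdot)\,\mathbf 1_{[-2t,2t]} .
\]

\begin{lemma}\label{lem:ent}
Let $f$ be supported in $[-4T,4T]$, with $\|f\|_1\le aT$ and $\|f\|_\infty\le aB$, where $a>0$ and $B\ge2$. Then
\[
\sum_{k\ge0}\|f*\psi_{2^{-k}T}\|_1^2\le C(aT)^2\log B .
\]
\end{lemma}

\begin{proof}
Let $p$ be a bounded probability density on $[-4T,4T]$, and put $p_t=p*K_t$. Then
\[
p_{2t}=\tfrac12\big(p_t(\cdot+t)+p_t(\cdot-t)\big),\qquad p*\psi_t=\tfrac12\big(p_t(\cdot+t)-p_t(\cdot-t)\big).
\]
Apply Pinsker's inequality $\|P-Q\|_1^2\le2\int P\log(P/Q)$ with $P=p_t(\cdot\pm t)$ and $Q=p_{2t}$, and average over the two signs. With $\mathcal H(p)=-\int p\log p$, this yields
\[
\|p*\psi_t\|_1^2\le2\big(\mathcal H(p_{2t})-\mathcal H(p_t)\big).
\]
The sum over $t=2^{-k}T$ telescopes. Since $\mathcal H(p_{2T})\le\log(12T)$ and $\mathcal H(p_t)\ge-\log\|p\|_\infty$, it is at most $2\log(12T\|p\|_\infty)$.

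Now write $f$ as the difference of the functions $\max\{\pm f,0\}+a\mathbf 1_{[-4T,4T]}$. Each has integral between $8aT$ and $9aT$ and is at most $a(B+1)$. Apply the bound above to both after normalization.
\end{proof}

\subsection{How much one layer can widen a gap}

The following proposition is a converse to Lemma~\ref{lem:G}, with a different exponent.

\begin{proposition}\label{prop:core}
Let $v\in\mathcal E$ be odd, and let $n,r\ge1$ be real. If $|v|\le1$ on $[-1,1]$ and $v\ge2^{-r}$ on $[2^{-n},1]$, then
\[
n\le r+C\min\big\{D,\ (D\log^2D)^{2/3}r^{1/3}\big\}.
\]
\end{proposition}

\begin{proof}
The mean slope of $v$ near the origin grows by a factor of about $2^{n-r}$ as the scale decreases. We select scales along which it grows geometrically, and bound their number by the rank of a kernel. Let $\Gamma\ge16$ be a parameter.

\smallskip\noindent\textbf{Step 1.} \emph{Mean slopes.} For integers $k\ge0$ put $q_k=4^k\int_0^{2^{-k}}|v|$. Then $q_k\le2^k$ and $q_{k+1}\le4q_k$. Let $k^*=\lfloor n-\log_2(8C_1D^2)\rfloor$, and let $t=2^{-k}$ with $1\le k\le k^*$. The lower bound on $v$ gives $q_k\ge2^{k-r-1}$. By \eqref{eq:nik}, $\int_0^{2^{-n}}|v|\le\frac14\int_0^t|v|$. Since $v>0$ on $[2^{-n},1]$, it follows that
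\begin{equation}\label{eq:diag}
(v'*K_t*K_t)(0)=\frac1{2t^2}\int_0^{2t}v\ \ge\ \frac{q_k}4 .
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{Selection of scales.} Let $N=\lfloor(k^*-r-1)/\log_2\Gamma\rfloor$, so that
\begin{equation}\label{eq:nN}
n\le r+C\log D+(N+1)\log_2\Gamma .
\end{equation}
It remains to bound $N$, and we may assume $N\ge1$. For $1\le i\le N$, let $k_i$ be the least $k$ with $q_k\ge\Gamma^i$. Then $\Gamma^i\le q_{k_i}<4\Gamma^i$ and $4\le k_1<\dots<k_N\le k^*$. Put $t_i=2^{-k_i}$ and $A_i=t_i\Gamma^i$. The bounds on $q_{k_i}$ from Step 1, together with $q_{k_i-3}<\Gamma^i$, give
\begin{equation}\label{eq:A}
2^{-r-3}\le A_i\le1,\qquad \int_0^{8t_i}|v|\le64\,t_iA_i .
\end{equation}
Divide $1,\dots,N$ into consecutive blocks, starting a new block whenever $A_i$ falls below half its value at the first index of the current block. By \eqref{eq:A} there are at most $r+4$ blocks. If $i$ lies in the block with first index $b$, put $T_i=t_b$. Then $A_b\le2A_i$, the $T_i$ are nonincreasing, $t_i\le T_i$, and
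\begin{equation}\label{eq:mass}
\int_{-4T_i}^{4T_i}|v|\le128\,T_iA_b\le256\,T_iA_i .
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{A kernel of low rank.} On the disjoint union of the intervals $\{i\}\times[0,T_i]$, define the symmetric kernel
\[
M\big((i,x),(j,y)\big)=\Gamma^{-(i+j)/2}\,(v'*K_{t_i}*K_{t_j})(x-y).
\]
Since $v'(x-y)$ is a sum of at most $D$ products of a function of $x$ and a function of $y$, the rank of $M$ is at most $D$. By \eqref{eq:diag}, $M\ge1/4$ on the diagonal. Let $m_{ij}$ be the mean of $|M|$ over $[0,T_i]\times[0,T_j]$. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:N2}
N^2\le4D\sum_{i,j}m_{ij}.
\end{equation}
Let $i\le j$. We have $v'*K_{t_i}=(v(\cdot+t_i)-v(\cdot-t_i))/(2t_i)$, and all arguments of $v$ that enter $m_{ij}$ lie in $[-3T_i,3T_i]$. Integrating first in $x$ and using \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:mij}
m_{ij}\le\Gamma^{-(i+j)/2}\,\frac{256A_i}{t_i}=256\,\Gamma^{-|i-j|/2}.
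\end{equation}
With $\Gamma=16$, \eqref{eq:N2} and \eqref{eq:mij} give $N\le CD$. By \eqref{eq:nN}, $n\le r+CD$.

\smallskip\noindent\textbf{Step 4.} \emph{Cancellation within a block.} Now take $\Gamma=D^2$. By \eqref{eq:mij}, $\sum_{i\ne j}m_{ij}\le CN/D$. Consider a block with first index $b$, and put $T=t_b$ and $f=v\mathbf 1_{[-4T,4T]}$. For $i$ in this block, $v'*K_{t_i}*K_{t_i}=t_i^{-1}f*\psi_{t_i}$ on $[-T,T]$. Hence
\[
m_{ii}\le\frac{\|f*\psi_{t_i}\|_1}{TA_i}\le\frac{2\|f*\psi_{t_i}\|_1}{TA_b}.
\]
By \eqref{eq:nik}, \eqref{eq:A} and \eqref{eq:mass}, Lemma~\ref{lem:ent} applies with $a=128A_b$ and $B=C_1D^2$. So the sum of $m_{ii}^2$ over the block is at most $C\log D$. There are at most $5r$ blocks, and the Cauchy--Schwarz inequality gives $\sum_im_{ii}\le C\sqrt{Nr\log D}$. Then \eqref{eq:N2} becomes
\[
N^2\le CD\sqrt{Nr\log D}+CN,
\]
so $N\le CD^{2/3}(r\log D)^{1/3}$. Inserting this in \eqref{eq:nN} gives the second bound.
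\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For disjoint compact intervals $I,I'$, possibly points, put
\[
\nu(I,I')=\log_2\Big(1+\frac{2\min\{|I|,|I'|\}}{\operatorname{dist}(I,I')}\Big).
\]
This quantity is affine invariant. If an affine map sends the gap between the intervals to $(-2^{-\nu},2^{-\nu})$, then it sends the shorter interval to $\pm[2^{-\nu},1]$, and the image of the longer one contains $\mp[2^{-\nu},1]$.

Let a chain $u_L\circ\dots\circ u_1$, with $u_\ell\in\mathcal E$, resolve the sign to accuracy $\varepsilon$. We may assume $\varepsilon<1/(C_1D^2)$, since otherwise $\log(1/\varepsilon)\le C\log D$. The images of $[-1,-\varepsilon]$ and $[\varepsilon,1]$ after $\ell$ layers are compact intervals. They are disjoint, because their final images are. Let $\nu_\ell$ be the corresponding value of $\nu$, so that $\nu_0=\log_2(1/\varepsilon)$. Put $\lambda=\log_2(8C_1D^2)$.

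Suppose that $\nu_{\ell-1}\ge\lambda$. Normalize the argument of $u_\ell$ so that the two incoming intervals contain $[-1,-\delta]$ and $[\delta,1]$, where $\delta=2^{-\nu_{\ell-1}}\le1/(8D^2)$. Either one may be placed on the right. Lemma~\ref{lem:nik} with $t=1/2$ shows that every $u\in\mathcal E$ satisfies
\begin{equation}\label{eq:ext}
|u(x)|\le C_1D^2\sup_{[\delta,1]}|u|,\qquad |x|\le1/(8D^2).
\end{equation}

If $\ell=L$, place the image of $[\varepsilon,1]$ on the right, and apply \eqref{eq:ext} to $u_L-1$ at $x=-\delta$. This gives $1\le C_1D^2\varepsilon$, a contradiction. Hence $\nu_{L-1}\le\lambda$.

If $\ell<L$, place on the right the interval whose image under $u_\ell$ is shorter. Normalize the values of $u_\ell$ so that $u_\ell([\delta,1])\subset[\gamma,1]$ and $u_\ell\le-\gamma$ on $[-1,-\delta]$, where $\gamma=2^{-\nu_\ell}$. By \eqref{eq:ext}, the function
\[
v(x)=\frac{u_\ell(x/(8D^2))-u_\ell(-x/(8D^2))}{2C_1D^2}
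\]
satisfies the hypotheses of Proposition~\ref{prop:core} with $r=\nu_\ell+\lambda$ and $n=\nu_{\ell-1}-\log_2(8D^2)$. Absorbing the terms of size $\lambda$, we find for some $B=CD\log^2D\ge\lambda$ that
\begin{equation}\label{eq:rec}
\nu_{\ell-1}\le\nu_\ell+\min\big\{CD,\ B^{2/3}\max\{\nu_\ell,\lambda\}^{1/3}\big\}.
\end{equation}
This also holds when $\nu_{\ell-1}<\lambda$, since the minimum is at least $\lambda$.

The first bound in \eqref{eq:rec} gives $\nu_0\le CDL$. For the second, let $s_j=B^{1-3^{1-j}}\lambda^{3^{1-j}}$. Then $s_1=\lambda$ and $s_j\le s_{j+1}=B^{2/3}s_j^{1/3}$. Since $j^2+j^{2/3}\le(j+1)^2$, induction gives $\nu_{L-j}\le j^2s_j$. Therefore $\nu_0\le CL^2D^{1-3^{1-L}}\log^2D$.
\end{proof}

\section{Generalization: Piecewise-Smooth Functions with Several Jumps}\label{sec:gen}

Let $-1=x_0<x_1<\dots<x_J<x_{J+1}=1$ and $I_j=[x_j,x_{j+1}]$. We call $f$ \emph{piecewise-$C^m$} if its restriction to each $(x_j,x_{j+1})$ extends to a function in $C^m(I_j)$. We call it \emph{piecewise analytic} if each restriction extends analytically to a neighborhood of $I_j$.

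\begin{theorem}\label{thm:two}
For all $J,W\ge1$ one can fix the frequencies of a network of width $W$ and depth $2$, depending only on $J$ and $W$, so that the following holds. For every $f$ with $J$ breakpoints, wherever they lie, the amplitudes can be chosen so that the network $F$ satisfies
\[
\|f-F\|_{L^2(-1,1)}\le
\begin{cases}
CW^{-m}&\text{if $f$ is piecewise-$C^m$, $m\ge1$,}\\
C\exp(-cW^{1/3})&\text{if $f$ is piecewise analytic.}
\end{cases}
\]
The amplitudes are at most $C$. The constants depend on $f$ and $m$, but not on $W$.
\end{theorem}

By Proposition~\ref{prop:one}, two is thus the least depth that gives spectral convergence for all piecewise-$C^\infty$ functions.

\begin{theorem}\label{thm:ten}
Let $f$ be piecewise analytic. For every $W$ there is a network $F$ of width $W$ and depth $10$, with amplitudes at most $C$, such that
\[
\|f-F\|_{L^2(-1,1)}\le Ce^{-cW}.
\]
Moreover, $|f(x)-F(x)|\le Ce^{-cW}$ for all $x\in[-1,1]$ with $\rho(x)\ge Ce^{-cW}$. The constants depend only on $f$.
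\end{theorem}

Both proofs use a standard consequence of polynomial approximation.

\begin{lemma}\label{lem:an}
Let $\mathcal K\subset(-\pi/2,\pi/2)$ be a finite union of disjoint compact intervals, and let $\varphi$ be real analytic near $\mathcal K$. There are trigonometric polynomials $P_d$ of degree at most $d$ with $|P_d|\le C$ on $\R$ and $|P_d-\varphi|\le Ce^{-cd}$ on $\mathcal K$. The constants depend on $\varphi$ and $\mathcal K$.
\end{lemma}

\begin{proof}
Let $I$ be a component of $\mathcal K$. Choose $\theta>0$ so that the closed $2\theta$-neighborhood $I'$ of $I$ lies in $(-\pi/2,\pi/2)$ and in the domain of $\varphi$, and misses the other components. Bernstein's theorem for $\varphi\circ\arcsin$ gives algebraic polynomials $q$ of degree $k$ with $|q(\sin x)-\varphi(x)|\le Ce^{-ck}$ on $I'$. By Chebyshev's growth bound, $|q|\le C^{k+1}$ on $[-1,1]$.

Let $\chi$ be the periodized indicator of the $\theta$-neighborhood of $I$, and let $A$ be a large fixed integer. By \eqref{eq:cut}, the product $q(\sin x)\chi_{Ak}(x)$ is within $Ce^{-ck}$ of $\varphi$ on $I$. It is bounded on $I'$, and at most $Ce^{-ck}$ in absolute value on the rest of the circle. Sum over the components, with $k=\lfloor d/(A+1)\rfloor$.
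\end{proof}

With only two layers, the single number $g_1(x)$ must convey both an accurate value of $x$ and the index of the piece containing $x$. We round $x$ to a fine grid and store the index as an offset from that grid. The noise from Lemma~\ref{lem:sample} is then smaller than the spacing of the offsets.

\begin{lemma}\label{lem:glue}
For $J,n\ge1$ there is a set of at most $C_Jn^3$ frequencies with the following property. For any breakpoints, and any trigonometric polynomials $P_0,\dots,P_J$ of degree at most $n$ bounded by $1$, there are sums $g,h$ with frequencies in this set and amplitudes at most $C_J$ such that
\[
\Big\|h\circ g-\sum_{j=0}^JP_j\mathbf 1_{I_j}\Big\|_{L^2(-1,1)}\le C_J2^{-n/2}.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the $2\pi$-periodic function equal to $(\pi-t)/2$ on $(0,2\pi)$. Away from the breakpoints, the index of the piece containing $x$ is
\[
\iota(x)=\sum_{j=1}^J\Big(\frac12+\frac{x-x_j}{2\pi}+\frac{\sigma(x-x_j)}\pi\Big).
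\]
Put $M=2^n$, $\alpha=2\pi/(J+1)$, and
\[
\Theta(x)=Mx+2\sigma(Mx)-\pi+\alpha\,\iota(x).
\]
Apart from finitely many points of $[-1,1]$, we have $\Theta\equiv\alpha\iota\pmod{2\pi}$ and $|\Theta-Mx|\le4\pi$.

We form $\tilde\Theta$ by two substitutions. First, replace every $\sigma$ by $S=\Im Z$ from Lemma~\ref{lem:sample}, with $\Omega=M$ and $\eta=\alpha/64$. Second, replace $x$ in the linear terms by a trigonometric polynomial of degree $C_Jn$ that is within $\alpha/(8(M+1))$ of $x$ on $[-1,1]$, using Lemma~\ref{lem:an}. Let $g=\tilde\Theta/M$. Translating $S$ does not change its frequencies. So $g$ has at most $C_Jn^3$ frequencies, independent of the breakpoints, and its amplitudes are bounded.

Call $x$ good if $|\sin(t/2)|\ge1/(\eta M)$ for $t=Mx$ and for each $t=x-x_j$. The other points of $[-1,1]$ have measure at most $C_J/M$. At a good point, each replacement of $\sigma$ causes an error of at most $2\eta$, by \eqref{eq:Z}. The coefficients of these terms sum to at most $4$, and the coefficient of $x$ is at most $M+1$. Hence $|\tilde\Theta-\Theta|\le\alpha/4$ and $|g(x)-x|\le C/M$.

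Let $\chi^{(j)}$ be the periodized indicator of $[\alpha j-\alpha/2,\alpha j+\alpha/2)$, and define
\[
h(y)=\sum_{j=0}^J\chi^{(j)}_d(My)\,P_j(y),\qquad d=\lceil64n/\alpha^2\rceil .
\]
The functions $\chi^{(j)}_d$ are nonnegative and sum to one, so $h$ is a trigonometric polynomial bounded by $1$. Its frequencies are among the $C_Jn^2$ numbers $aM+b$ with $|a|\le d$ and $|b|\le n$. At a good point, \eqref{eq:cut} with $\theta=\alpha/4$ gives $|h(g(x))-P_{\iota(x)}(g(x))|\le C_Je^{-n}$, and Bernstein's inequality gives $|P_{\iota(x)}(g(x))-P_{\iota(x)}(x)|\le Cn/M$. Elsewhere the error is at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For bounded $W$ the zero network suffices, so let $W$ be large. Take $n=\lfloor(W/(2C_J))^{1/3}\rfloor$. In every branch, use the frequencies of Lemma~\ref{lem:glue} together with the integers $0,\dots,\lfloor W/4\rfloor$. If $P$ is a trigonometric polynomial of degree at most $W/4$, then $g_1=g$, $h_2=h$ and $g_2=P-g$ give $f_2=h\circ g+P$. By scaling $h$, Lemma~\ref{lem:glue} applies to any $P_j$ that are bounded independently of $W$.

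If $f$ is piecewise analytic, take $P=0$, and let Lemma~\ref{lem:an} supply $P_j$ of degree $n$ on each $I_j$. The error is at most $Ce^{-cn}$.

If $f$ is piecewise-$C^m$, we subtract its jumps, as in \cite{DMR}. Let $Q_j$ be a polynomial of degree at most $m$ in $\sin(x-x_j)$ whose derivatives of orders $0,\dots,m$ at $x_j$ equal the jumps of the corresponding derivatives of $f$. It exists because $\sin(x-x_j)$ is a local coordinate at $x_j$. Put $P_j=\sum_{1\le i\le j}Q_i$. Then $f-\sum_jP_j\mathbf 1_{I_j}$ agrees almost everywhere with a function in $C^m[-1,1]$, which extends to a $2\pi$-periodic $C^m$ function. Let $P$ be its Fourier sum of degree $\lfloor W/4\rfloor$. By Parseval's identity for the $m$th derivative, the total error is at most $C(W^{-m}+2^{-n/2})\le CW^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ten}]
We use the device of \cite{DMR} that separates the pieces by adding a sine to a step function. Take the network of Theorem~\ref{thm:nine} and change $g_9$ to $\frac14\sin x$. Then $f_9$ is within $Ce^{-cW}$ of
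\[
z(x)=\sgn\xi(x)+\tfrac14\sin x
\]
wherever $\rho(x)\ge Ce^{-cW}$. On the $j$th piece, $z$ extends to an analytic diffeomorphism $z_j$ from $I_j$ onto an interval $\mathcal K_j\subset[-5/4,5/4]$. These intervals are pairwise disjoint, because $\xi$ has opposite signs on adjacent pieces and $\sin$ is increasing on $[-1,1]$.

Define $\varphi(y)=f(z_j^{-1}(y))-y$ near $\mathcal K_j$, using the analytic extension of the $j$th piece of $f$. Let $g_{10}=0$, and let $h_{10}$ be the approximation of $\varphi$ of degree $W-1$ given by Lemma~\ref{lem:an}. Then $|f_{10}|\le C$ on $[-1,1]$. Away from the breakpoints, Bernstein's inequality gives
\[
|f_{10}-f|\le(1+CW)|f_9-z|+Ce^{-cW}.
\]
This proves the pointwise bound, with a smaller $c$. The excluded set has measure at most $Ce^{-cW}$, so the $L^2$ bound follows.
\end{proof}

\section{Conclusions}\label{sec:conc}

A Fourier residual network does not need growing depth to resolve a jump. Two layers are necessary and sufficient for spectral convergence, and ten suffice for exponential convergence on piecewise-analytic functions. The input branches are responsible for the exponential rate at bounded depth: without them, resolving the sign at that rate takes depth of order $\log\log W$.

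Some questions remain open. For chains of fixed depth $L$, we have only located the exponent between $1-(2/3)^{L-1}$ and $1-(1/3)^{L-1}$. Theorem~\ref{thm:lower} concerns chains and the uniform notion of accuracy in Definition~\ref{def:res}, and we have not proved its analogue for $L^p$ errors or for networks with input branches. The least depth at which $E(W,L)$ decays exponentially lies between two and nine. Finally, these are results on expressivity. The constants have not been optimized, and we have not tested whether training finds such networks.

\end{document}
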